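\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{float}
\floatstyle{boxed}
\restylefloat{figure}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\sK}{\mathsf{K}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sKf}{\mathsf{K4}}
\newcommand{\sSf}{\mathsf{S4}}
\newcommand{\sys}{\mathbb{M}}
\newcommand{\Init}[1]{\mathfrak{Init}[#1]}
\newcommand{\emp}{\langle\,\rangle}
\newcommand{\Lf}{\mathsf{L}\,}
\newcommand{\Rt}{\mathsf{R}\,}
\newcommand{\CF}{\mathsf{CF}}
\newcommand{\Av}[1]{\mathcal{C}_{#1}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\ru}[3]{\dfrac{#1}{#2}\;{\scriptstyle #3}}

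\title{Cut elimination for 2-sequents in two inductions:\\
One short proof for $\sK$, $\sD$, $\sT$, $\sKf$ and $\sSf$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\small\noindent{\sc Abstract:}
We give a short proof of the cut-elimination theorem of Martini, Masini and
Zorzi for their 2-sequent calculi for the classical propositional modal logics
$\sK$, $\sD$, $\sT$, $\sKf$ and $\sSf$. It applies to arbitrary sequents and to
the original rules, including the constraint on cut in $\sK$ and $\sKf$. The
proof consists of one induction on formulas and one on derivations, both common
to the five systems. It permutes no inferences, renames no eigenpositions, and
builds no saturated set or countermodel. The method is the algebraic one of
Maehara and Okada, with orthogonality made relative to a position. The argument
is constructive.

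\medskip\noindent
{\it Mathematics Subject Classification (2020)}: 03B45, 03F05.\\
{\it Keywords}: cut elimination, modal logic, 2-sequents, orthogonality.
\end{quotation}

\tableofcontents

\section{Introduction}

Modal rules become more regular when each formula carries a record of the place
where it is asserted. Prefixed tableaux~\cite{Fitting83} and indexed, labelled
and nested sequents~\cite{Mints,Negri,Brunnler} all rest on this observation,
as do Masini's 2-sequents~\cite{Masini}. In the 2-sequent calculi of Martini,
Masini and Zorzi~\cite{MMZ20} the record is a sequence of tokens, called a
\emph{position}, and $\Box$ and $\Diamond$ act on positions much as quantifiers
act on terms. Their central result~\cite[Theorem~3.13]{MMZ20} is cut elimination
for five classical calculi, $2_\sK$, $2_\sD$, $2_\sT$, $2_{\sKf}$ and
$2_{\sSf}$, which differ only in the constraints on their rules.

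The proof in~\cite{MMZ20} follows Gentzen. It begins with three results on
renaming and replacing positions inside derivations. It continues with two Mix
Lemmas, by induction on pairs of heights, and ends with an induction on degree
and height. The second Mix Lemma is there because of $2_\sK$ and $2_{\sKf}$. In
these systems certain rules, cut among them, may use a position only if another
formula of the sequent witnesses it, and moving a cut upwards can delete the
witness. The later paper~\cite{MMZ23} also gives a syntactic proof modelled on
the first-order one.

Here we prove the same theorem without moving any cut. We regard a sequent as a
finite set of signed formulas, and attach to each signed formula $\varphi$ a
family $\val{\varphi}$ of such sets, closed under supersets. Two facts are then
established:
\begin{quotation}
\noindent $\{\varphi\}$ belongs to $\val{\varphi}$;

\smallskip
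\noindent if $\Sigma$ is provable, every member of
$\bigcap_{\varphi\in\Sigma}\val{\varphi}$ is provable without cut.
\end{quotation}
The first is an induction on $\varphi$. The second, stated for all substitution
instances of $\Sigma$, is an induction on the given derivation. By the first,
$\Sigma$ itself lies in the intersection, and the theorem follows.

This plan is not new. It is the algebraic method of Maehara~\cite{Maehara} and
Okada~\cite{Okada}, expressed through the orthogonality of Girard's phase
semantics~\cite{Girard}. Versions for ordinary sequent calculi are
in~\cite{Avigad,BJO}, and a biorthogonality proof for classical sequents is
in~\cite{BHH}. The grouping of signed formulas into two dual classes comes from
Smullyan~\cite{Smullyan} and Fitting~\cite{Fitting83}. What we add is the
treatment of the constraints. With the usual orthogonal our argument would fail
for $2_\sK$ (Remark~\ref{rem:relative}). We therefore compute $\val{\varphi}$
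\emph{among the sequents in which the position of $\varphi$ may be used}. The
witnesses are then present whenever they are needed, and one argument serves all
five calculi.

The proofs we know for closely related modal formalisms are of two kinds. Those
of the first kind transform
derivations~\cite{Mints,Negri,Brunnler,LO,Kushida}, typically by a nested
induction that relies on earlier lemmas on substitution, inversion or
admissibility. Those of the second kind prove cut-free completeness, as is done
for prefixed tableaux~\cite{Fitting83} and nested
sequents~\cite{Brunnler,Tokuo}. They construct a saturated set by a systematic
search or enumeration, turn it into a Kripke model of the right class, and prove
a truth lemma and a soundness theorem. Our two lemmas correspond to these last
two steps. The saturation, with its fairness or termination argument, and the
construction of the frame are replaced by the definition of an orthogonal. This
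is the sense in which the present proof is simpler than proofs of either kind.
Several of the works just cited cover more logics than we do.

Section~\ref{sec:prelim} fixes the notation for positions.
Section~\ref{sec:calculi} recalls the calculi and proves the theorem; no result
from the literature is used. Section~\ref{sec:concl} discusses the scope and
the limits of the argument.

\section{Preliminary Notions}\label{sec:prelim}

Fix a denumerable set of \emph{tokens} $x,y,\dots$. \emph{Positions}
$\alpha,\beta,\gamma$ are finite sequences of tokens. We write $\emp$ for the
empty position, $\circ$ for concatenation, and $\alpha\circ x$ for
$\alpha\circ\langle x\rangle$. We call $\alpha$ a \emph{prefix} of
$\alpha\circ\beta$, also when $\beta$ is empty.

Throughout, $\sys$ is one of $\sK,\sD,\sT,\sKf,\sSf$. The choice of $\sys$
determines which positions count as \emph{steps}:
\begin{center}
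\begin{tabular}{c|c|c|c|c}
$\sys$ & $\sK$, $\sD$ & $\sT$ & $\sKf$ & $\sSf$\\ \hline
length of a step & $1$ & at most $1$ & at least $1$ & arbitrary
\end{tabular}
\end{center}
In each column the following is evident.
\begin{itemize}
\item[(S)] Every $\langle x\rangle$ is a step. If each token occurrence in a
step is replaced by some step, the result is a step.
\end{itemize}

Choose a step $s_\gamma$ for every nonempty position $\gamma$. The map $\rho$
on positions given by
\[
\rho(\emp)=\emp,\qquad
\rho(\alpha\circ x)=\rho(\alpha)\circ s_{\alpha\circ x}
\]
is called a \emph{substitution}. The identity is a substitution, with
$s_{\alpha\circ x}=\langle x\rangle$. We need two properties.
\begin{itemize}
\item[(P1)] We have $\rho(\alpha\circ\beta)=\rho(\alpha)\circ\beta'$, where
$\beta'$ arises from $\beta$ by replacing each token occurrence by a step. So
$\rho$ preserves the prefix relation, and by (S) $\beta'$ is a step if $\beta$
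is.
\item[(P2)] Changing $s_{\alpha\circ x}$ to any step $\beta$ gives a
substitution $\rho'$ with $\rho'(\alpha\circ x)=\rho(\alpha)\circ\beta$. It
agrees with $\rho$ on all positions that do not have $\alpha\circ x$ as a
prefix.
\end{itemize}

\section{2-sequent calculi}\label{sec:calculi}

Modal formulas $A,B$ are built from proposition symbols $p$ with
$\neg,\land,\lor,\to,\Box,\Diamond$. A \emph{p-formula} $A^\alpha$ is a modal
formula together with a position. A \emph{sequent} $\Gamma\vdash\Delta$ is a
pair of finite sequences of p-formulas. For a collection $\Gamma$ of
p-formulas, $\Init{\Gamma}$ is the set of all prefixes of their positions.

\subsection{The five calculi}

\begin{definition}[availability]
If $\sys$ is $\sK$ or $\sKf$, a position $\alpha$ is \emph{available} in
$\Gamma$ when $\alpha\in\Init{\Gamma}$. If $\sys$ is $\sD$, $\sT$ or $\sSf$,
every position is available in every $\Gamma$.
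\end{definition}

The calculus $2_\sys$ is shown in Figure~\ref{fig:rules}. Unfolding the words
``step'' and ``available'' gives exactly the rules and constraints
of~\cite[Figures~2 and~3]{MMZ20}. In a logical rule or a cut, the formulas
displayed in a premise are its \emph{side formulas}. The remaining formulas of
the premise are \emph{passive}; they all reappear in the conclusion.

\begin{figure}[htb]
\small
\textbf{Identity rules}
\[
A^\alpha\vdash A^\alpha\;\;{\scriptstyle Ax}
\qquad\qquad
\ru{\Gamma_1\vdash A^\alpha,\Delta_1\qquad \Gamma_2,A^\alpha\vdash\Delta_2}
   {\Gamma_1,\Gamma_2\vdash\Delta_1,\Delta_2}{Cut}
\]
\textbf{Structural rules}: weakening, contraction and exchange, on both sides,
without constraints.

\medskip
\textbf{Propositional rules}
\begin{gather*}
\ru{\Gamma,A^\alpha\vdash\Delta}{\Gamma\vdash(\neg A)^\alpha,\Delta}{\vdash\neg}
\qquad\quad
\ru{\Gamma\vdash A^\alpha,\Delta}{\Gamma,(\neg A)^\alpha\vdash\Delta}{\neg\vdash}
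\\[1ex]
\ru{\Gamma_1\vdash A^\alpha,\Delta_1\qquad\Gamma_2\vdash B^\alpha,\Delta_2}
   {\Gamma_1,\Gamma_2\vdash(A\land B)^\alpha,\Delta_1,\Delta_2}{\vdash\land}
\qquad\quad
\ru{\Gamma,A_i^\alpha\vdash\Delta}
   {\Gamma,(A_1\land A_2)^\alpha\vdash\Delta}{\land_i\vdash}
\\[1ex]
\ru{\Gamma_1,A^\alpha\vdash\Delta_1\qquad\Gamma_2,B^\alpha\vdash\Delta_2}
   {\Gamma_1,\Gamma_2,(A\lor B)^\alpha\vdash\Delta_1,\Delta_2}{\lor\vdash}
\qquad\quad
\ru{\Gamma\vdash A_i^\alpha,\Delta}
   {\Gamma\vdash(A_1\lor A_2)^\alpha,\Delta}{\vdash\lor_i}
\\[1ex]
\ru{\Gamma_1,B^\alpha\vdash\Delta_1\qquad\Gamma_2\vdash A^\alpha,\Delta_2}
   {\Gamma_1,\Gamma_2,(A\to B)^\alpha\vdash\Delta_1,\Delta_2}{\to\vdash}
\qquad\quad
\ru{\Gamma,A^\alpha\vdash B^\alpha,\Delta}
   {\Gamma\vdash(A\to B)^\alpha,\Delta}{\vdash\to}
\end{gather*}
\textbf{Modal rules}
\begin{gather*}
\ru{\Gamma\vdash A^{\alpha\circ x},\Delta}
   {\Gamma\vdash(\Box A)^\alpha,\Delta}{\vdash\Box}
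\qquad\quad
\ru{\Gamma,A^{\alpha\circ\beta}\vdash\Delta}
   {\Gamma,(\Box A)^\alpha\vdash\Delta}{\Box\vdash}
\\[1ex]
\ru{\Gamma,A^{\alpha\circ x}\vdash\Delta}
   {\Gamma,(\Diamond A)^\alpha\vdash\Delta}{\Diamond\vdash}
\qquad\quad
\ru{\Gamma\vdash A^{\alpha\circ\beta},\Delta}
   {\Gamma\vdash(\Diamond A)^\alpha,\Delta}{\vdash\Diamond}
\end{gather*}
\textbf{Constraints}

\smallskip
(C1)\ \ In ${\vdash}\Box$ and $\Diamond{\vdash}$, the \emph{eigenposition}
$\alpha\circ x$ is not in $\Init{\Gamma,\Delta}$.

(C2)\ \ In $\Box{\vdash}$ and ${\vdash}\Diamond$, $\beta$ is a step and
$\alpha\circ\beta$ is available in $\Gamma,\Delta$.

(C3)\ \ In $Cut$, $\alpha$ is available in
$\Gamma_1,\Gamma_2,\Delta_1,\Delta_2$.
\caption{The calculus $2_\sys$}\label{fig:rules}
\end{figure}

\subsection{Signed formulas}

A \emph{signed formula} $\varphi$ is $\Lf A^\alpha$ or $\Rt A^\alpha$, standing
for $A^\alpha$ on the left or on the right of $\vdash$. Its \emph{dual}
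$\bar\varphi$ has the other sign, and $\rho\varphi$ is obtained by applying
$\rho$ to its position. A \emph{context} is a finite set of signed formulas.
We use $S,U,\Sigma$ for contexts, and write $(S,U)$ for $S\cup U$ and
$(S,\varphi)$ for $S\cup\{\varphi\}$. Availability and $\mathfrak{Init}$ apply
to contexts by ignoring signs.

Every sequent determines a context. Let $\CF$ be the set of contexts of sequents
that have a cut-free proof. By the structural rules, $\CF$ is \emph{upward
closed}, that is, closed under passing to larger contexts, and every sequent
whose context is in $\CF$ has a cut-free proof.

\begin{definition}[components]
The \emph{universal} signed formulas are the atomic ones $\Rt p^\alpha$ and the
compound ones listed below. We write $\psi\prec\varphi$ when $\psi$ is a
\emph{component} of $\varphi$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l}
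$\varphi$ & components\\ \hline
$\Rt(\neg A)^\alpha$ & $\Lf A^\alpha$\\
$\Rt(A\land B)^\alpha$ & $\Rt A^\alpha$, $\Rt B^\alpha$\\
$\Lf(A\lor B)^\alpha$ & $\Lf A^\alpha$, $\Lf B^\alpha$\\
$\Lf(A\to B)^\alpha$ & $\Rt A^\alpha$, $\Lf B^\alpha$\\
$\Rt(\Box A)^\alpha$ & $\Rt A^{\alpha\circ\beta}$, for every step $\beta$\\
$\Lf(\Diamond A)^\alpha$ & $\Lf A^{\alpha\circ\beta}$, for every step $\beta$
\end{tabular}
\end{center}
\end{definition}

Of two dual signed formulas, exactly one is universal. Each logical rule in the
left column of Figure~\ref{fig:rules} introduces a universal $\varphi$, and each
of its premises has one side formula, a component of $\varphi$. Each rule in the
right column introduces $\bar\varphi$ from a single premise, whose side formulas
are duals of components of $\varphi$. For compound universal $\varphi$ these
rules give:
\begin{itemize}
\item[(R1)] If $(S,\psi)\in\CF$ for all $\psi\prec\varphi$, then
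$(S,\varphi)\in\CF$.
\item[(R2)] If $(S,\bar\psi)\in\CF$ for some $\psi\prec\varphi$ whose position
is available in $S$, then $(S,\bar\varphi)\in\CF$.
\end{itemize}
Each is one logical inference, up to structural rules. In the modal cases of
(R1), use the component at a position $\alpha\circ x$ outside the finite set
$\Init{S}$. In the case ${\vdash}{\to}$ of (R2), first add the other side
formula by weakening.

\subsection{Orthogonality at a position}

Let $\Av{\alpha}$ be the set of contexts in which $\alpha$ is available. It is
upward closed, it contains $\{\varphi\}$ whenever $\varphi$ has position
$\alpha$, and $\Av{\alpha\circ\beta}\subseteq\Av{\alpha}$. For
$X\subseteq\Av{\alpha}$ put
\[
X^{\perp_\alpha}=\{\,S\in\Av{\alpha} : (S,U)\in\CF\text{ for all }U\in X\,\}.
\]
This set is upward closed. The operation reverses inclusions and satisfies
$X\subseteq X^{\perp_\alpha\perp_\alpha}$; hence
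$X^{\perp_\alpha\perp_\alpha\perp_\alpha}=X^{\perp_\alpha}$.

\begin{definition}[value]\label{def:value}
We assign a subset of $\Av{\alpha}$ to every signed formula with position
$\alpha$, by recursion on its modal formula. For universal $\varphi$ with
position $\alpha$, let
\[
G_\varphi=
\begin{cases}
\{\{\varphi\}\} & \text{if $\varphi$ is atomic,}\\
\bigcup_{\psi\prec\varphi}\val{\psi} & \text{otherwise,}
\end{cases}
\qquad\quad
\val{\bar\varphi}=G_\varphi^{\perp_\alpha},
\qquad\quad
\val{\varphi}=G_\varphi^{\perp_\alpha\perp_\alpha}.
\]
\end{definition}

Here $G_\varphi\subseteq\Av{\alpha}$, because $\alpha$ is a prefix of the
position of each component. All values are upward closed. For every signed
formula $\varphi$ with position $\alpha$, universal or not, we have
\begin{equation}\label{eq:dual}
\val{\bar\varphi}=\val{\varphi}^{\perp_\alpha},
\end{equation}
and therefore, since $(S,S)=S$,
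\begin{equation}\label{eq:meet}
\val{\varphi}\cap\val{\bar\varphi}\subseteq\CF.
\end{equation}

\subsection{Cut elimination}

We start with the induction on formulas.

\begin{lemma}[reflection]\label{lem:reflect}
For every signed formula $\varphi$ we have $\{\varphi\}\in\val{\varphi}$.
\end{lemma}

\begin{proof}
By induction on the modal formula, we treat together a universal $\varphi$,
with position $\alpha$, and its dual. Both $\{\varphi\}$ and $\{\bar\varphi\}$
belong to $\Av{\alpha}$. If $\varphi$ is atomic, then
$\{\varphi\}\in G_\varphi\subseteq\val{\varphi}$, and
$\{\bar\varphi\}\in G_\varphi^{\perp_\alpha}$ by $Ax$. Suppose that $\varphi$ is
compound.

Let $S\in G_\varphi^{\perp_\alpha}$. For every $\psi\prec\varphi$ the induction
hypothesis gives $\{\psi\}\in G_\varphi$, so $(S,\psi)\in\CF$. By (R1),
$(S,\varphi)\in\CF$. Thus
$\{\varphi\}\in G_\varphi^{\perp_\alpha\perp_\alpha}=\val{\varphi}$.

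Let $U\in G_\varphi$, say $U\in\val{\psi}$ with $\psi\prec\varphi$. In
particular, the position of $\psi$ is available in $U$. The induction hypothesis
gives $\{\bar\psi\}\in\val{\bar\psi}$, so $(U,\bar\psi)\in\CF$
by~\eqref{eq:dual}. By (R2), $(U,\bar\varphi)\in\CF$. Thus
$\{\bar\varphi\}\in G_\varphi^{\perp_\alpha}=\val{\bar\varphi}$.
\end{proof}

For the induction on proofs, write $S\Vdash_\rho\Sigma$ when
$S\in\val{\rho\varphi}$ for all $\varphi\in\Sigma$. Note that
\begin{equation}\label{eq:avail}
\text{if $S\Vdash_\rho\Sigma$ and $\alpha$ is available in $\Sigma$, then
$S\in\Av{\rho(\alpha)}$.}
\end{equation}
This is trivial if all positions are always available. Otherwise $\alpha$ is a
prefix of the position $\gamma$ of some $\varphi\in\Sigma$, and
$S\in\val{\rho\varphi}\subseteq\Av{\rho(\gamma)}\subseteq\Av{\rho(\alpha)}$ by
(P1).

\begin{lemma}[adequacy]\label{lem:adequate}
Let $\Pi$ be a $2_\sys$-proof, possibly with cuts, of a sequent with context
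$\Sigma$. For every substitution $\rho$ and every context $S$, if
$S\Vdash_\rho\Sigma$ then $S\in\CF$.
\end{lemma}

\begin{proof}
By induction on $\Pi$. Assume $S\Vdash_\rho\Sigma$. Suppose that a premise of
the last rule has a single side formula $\psi$, and that the substitution
$\rho'$ agrees with $\rho$ on the positions of its passive formulas. Then
\begin{equation}\label{eq:ih}
(S,U)\in\CF\quad\text{for all }U\in\val{\rho'\psi}.
\end{equation}
Indeed, values are upward closed, so $(S,U)\Vdash_{\rho'}\Sigma'$ for the
context $\Sigma'$ of that premise, and the induction hypothesis applies. Now
consider the last rule.
\begin{enumerate}
\item \emph{Axiom.} Here $\Sigma=\{\varphi,\bar\varphi\}$, and $S\in\CF$
by~\eqref{eq:meet} for $\rho\varphi$.

\item \emph{Structural rule.} The context of the premise is included in
$\Sigma$, so the induction hypothesis applies to $\rho$ and $S$.

\item \emph{Cut}, with side formulas $\varphi$ and $\bar\varphi$ at position
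$\alpha$. By (C3) and~\eqref{eq:avail}, $S\in\Av{\rho(\alpha)}$.
Apply~\eqref{eq:ih} to both premises, with $\rho'=\rho$. By~\eqref{eq:dual} we
get $S\in\val{\rho\bar\varphi}$ and $S\in\val{\rho\varphi}$. So $S\in\CF$
by~\eqref{eq:meet}.

\item \emph{A logical rule introducing a universal $\varphi$} at position
$\alpha$. Every component of $\rho\varphi$ has the form $\rho'\psi$, with $\psi$
and $\rho'$ as in~\eqref{eq:ih}. For a propositional rule, take $\rho'=\rho$.
For a modal rule with eigenposition $\alpha\circ x$ and the component at
$\rho(\alpha)\circ\beta$, take $\rho'$ from (P2); it agrees with $\rho$ on the
passive formulas by (C1). Hence $(S,U)\in\CF$ for all $U\in G_{\rho\varphi}$.
As $S\in\val{\rho\varphi}\subseteq\Av{\rho(\alpha)}$, this says that
$S\in\val{\rho\bar\varphi}$. So $S\in\CF$ by~\eqref{eq:meet}.

\item \emph{A logical rule introducing $\bar\varphi$}, with $\varphi$ universal.
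Let $\bar\psi$ be any side formula, so that $\psi\prec\varphi$, and let $\gamma$
be its position. Then $\gamma$ is available in $\Sigma$: in a propositional rule
it is the position of $\bar\varphi$, and in a modal rule (C2) applies.
By~\eqref{eq:avail}, $S\in\Av{\rho(\gamma)}$. By (P1),
$\rho\psi\prec\rho\varphi$, so $\val{\rho\psi}\subseteq G_{\rho\varphi}$. Since
$S\in\val{\rho\bar\varphi}$, we have $(S,U)\in\CF$ for all
$U\in\val{\rho\psi}$, and so $S\in\val{\rho\bar\psi}$ by~\eqref{eq:dual}. Thus
$S\Vdash_\rho\Sigma'$ for the context $\Sigma'$ of the premise, and $S\in\CF$ by
the induction hypothesis.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[cut elimination]\label{thm:cut}
Let $\sys$ be one of $\sK,\sD,\sT,\sKf,\sSf$. Every sequent provable in $2_\sys$
has a cut-free proof in $2_\sys$.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the context of the sequent. By Lemma~\ref{lem:reflect} and
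upward closure, $\Sigma\in\val{\varphi}$ for every $\varphi\in\Sigma$; that is,
$\Sigma\Vdash_{\mathrm{id}}\Sigma$. By Lemma~\ref{lem:adequate},
$\Sigma\in\CF$.
\end{proof}

The two consequences drawn in~\cite{MMZ20} follow by inspection of the rules
other than cut.

\begin{corollary}[subformula property]
A sequent provable in $2_\sys$ has a proof in which every p-formula has the
form $B^{\alpha\circ\beta}$, with $B$ a subformula of $A$ for some $A^\alpha$ in
that sequent.
\end{corollary}

\begin{corollary}[consistency]
The empty sequent is not provable in $2_\sys$.
\end{corollary}

\begin{remark}[Effectiveness]
The proof computes the cut-free derivation. Take as evidence for $S\in\CF$ a
cut-free proof. Evidence for membership in a union is an index together with
evidence for membership in the corresponding set. Evidence for
$S\in X^{\perp_\alpha}$ is a function that sends $U$, with evidence for
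$U\in X$, to a cut-free proof of $(S,U)$; the condition $S\in\Av{\alpha}$ is
decidable. No step above argues by contradiction, and under this reading the two
lemmas are structurally recursive programs. As in normalization by
evaluation~\cite{BS}, their composition maps a proof to a cut-free proof of the
same sequent.
\end{remark}

\begin{remark}[Why the orthogonal depends on a position]\label{rem:relative}
Take $\sys=\sK$, and suppose that every $\Av{\alpha}$ is replaced by the set of
all contexts, so that $\perp_\alpha$ becomes the usual orthogonal. The proof of
Lemma~\ref{lem:adequate} then makes no use of availability, and so applies to
all $2_\sD$-proofs. If Lemma~\ref{lem:reflect} still held, the
$2_\sD$-provable sequent $\vdash(\Diamond(p\to p))^{\emp}$ would have a cut-free
$2_\sK$-proof. It has none: reading upwards, (C2) blocks ${\vdash}\Diamond$,
and structural rules never lead to an axiom. The same sequent is used
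in~\cite[Remark~3.1]{MMZ20} to motivate (C3). One may read $\Av{\alpha}$ as the
value of the statement ``$\alpha$ exists'', in the spirit of Scott's existence
predicate~\cite{Scott}, whose relevance to positions is pointed out
in~\cite[Section~7]{MMZ20}.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

Cut elimination for the five calculi follows from Definition~\ref{def:value} and
two structural inductions. Of the steps we used only property (S), and the
argument works with either notion of availability. It therefore applies
unchanged to every other combination of these two parameters. For example,
nonempty steps with all positions available give the natural calculus for
$\mathsf{D4}$, the logic added in~\cite{MMZ23}.

A proof by permutations can give information that is not part of the theorem,
namely a system of local reductions and a bound on the size of the resulting
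derivation. We have obtained neither. Our algorithm also uses functions of
higher type, so it is not presented as a primitive recursive procedure. It would
be interesting to extract size bounds from it, and to compare its output with
that of Gentzen's reductions.

\end{document}
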